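# Bounding by $c$ Can Be Sharp in Strategic Network Formation with Common Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li (2026) obtain finite-sample confidence sets for network formation games from inequalities that ignore how the endogenous regressor is computed from the network. We construct covariate designs in which this loses nothing, although the regressor is the ordinary count of common friends. In these designs, all parameters that satisfy the inequalities, and whose per-friend effect $\gamma$ exceeds a chosen positive level, can generate the same law for the entire network. The equivalence is exact for bounded shocks and holds up to vanishing total variation for logistic shocks. For logistic shocks, $n$ agents, and $\gamma$ between order $(\log n)^2/n$ and order one, we determine up to logarithmic factors how many informative dyads such a design can have: $\min\{n^2,\gamma^2n^3\}$. Beyond this number, and under a rank condition, a logit likelihood set has finite-sample coverage and shrinks to a point under every equilibrium selection.

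## 1 Introduction

Agents who share friends tend to be linked. Measuring the preference behind this pattern is difficult because a taste for common friends creates many pairwise stable networks. The rule that selects among them may depend on every unobserved shock.

Gao and Li (2026), henceforth GL, show that valid inference is nevertheless possible from one network. Their *bounding-by-$c$* inequalities place the empirical distribution of the shocks between two observable envelopes. They make no claim of sharpness, and they doubt that a sharp characterization is feasible, since it seems to require solving the game. Their inequalities do appear to discard a great deal. Common-friend counts are entries of the squared adjacency matrix, and every link that contributes to a count must itself be stable. Neither fact is used.

This paper asks how much can be gained by using them. The model is
$$
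Y_{ij}=\mathbf 1\{\varepsilon_{ij}\le W_{ij}'\beta+\gamma(\mathrm{CF}_{ij}-t_{ij})\},\qquad \mathrm{CF}_{ij}=\sum_{k\ne i,j}Y_{ik}Y_{jk},
$$
where $W_{ij}$ and the linking cost $t_{ij}$ are observed and exogenous. We show that the gain can be zero, and we locate the point at which this stops being possible.

Our device is a *controlled* set of dyads. On such a set, any pattern of links and any bounded pattern of common-friend counts can be prescribed. The rest of the network can then be completed so that all its other dyads are stable by a wide margin. Equilibrium selection can therefore reproduce an arbitrary endogenous regressor. For positive $\gamma$, the bounding-by-$c$ inequalities then characterize the sharp identified set, up to the probability that a shock overcomes the margin (Theorem 1). Weighted sums of them are most powerful against full-support product alternatives, up to the same error (Theorem 4).

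The main work is to control many dyads at once. For fixed $\gamma$ and bounded shocks, four types of agents suffice to control a positive fraction of all dyads (Theorem 2). This yields designs with i.i.d. types in which GL's semiparametric pathwise identified set is exactly sharp on a given compact set with $\gamma>0$. A second construction uses dyad-specific costs and allows much wider margins (Theorem 3). Under logistic shocks it controls a positive fraction of all dyads for fixed $\gamma$. For $\gamma$ down to order $(\log n)^2/n$, it controls $\min\{n^2,\gamma^2n^3\}$ dyads up to logarithmic factors.

This number is nearly the largest possible. Call a dyad informative if its regressors, measured in index units, are bounded. Suppose that shocks are logistic and that far more than $\gamma^2n^3\log n$ informative dyads satisfy a rank condition. Then a likelihood set shrinks to the truth in every design with polynomially bounded covariates (Theorems 5 and 6). When the informative dyads number about $n^2$, the transition is at $\gamma\approx n^{-1/2}$.

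Our designs are built for the purpose, and the constants in Theorem 3 are very large. They limit what can be proved under GL's assumptions. They do not show that GL's bounds are sharp in GL's simulations or data.

### Related Literature

Bounding by $c$ was introduced by Gao and Wang (2026) and applied to networks with fixed effects by Gao, Li and Xu (2026). The inequalities are those of the instrumental-variable binary response model. Chesher (2010, 2013) shows that they are sharp when the endogenous regressor is unrestricted, and the coupling in our proof of Theorem 1 is a version of his argument. What is new is that the common-friend game contains that unrestricted model. Beresteanu, Molchanov and Molinari (2011) and Galichon and Henry (2011) characterize sharp sets through the equilibrium correspondence. De Paula, Richards-Shubik and Tamer (2018) and Sheng (2020) derive tractable restrictions from subnetworks. Our lower bounds apply to all procedures valid under GL's assumptions, whatever their computational cost.

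Theorem 4 uses the least favorable pairs of Huber and Strassen (1973), whose product form is due to Kaido and Zhang (2019). Their theory concerns products of separate games, and control makes it applicable to a single network. The converse starts from the probability that a given outcome is an equilibrium, as in Koh (2026). It uses likelihood inequalities in the manner of Barron and Cover (1991) and Wasserman, Ramdas and Balakrishnan (2020). Its counting step samples agents in random order, an idea familiar from dense graph algorithms (Mathieu and Schudy, 2008).

Lemma 1 is a statement about Hopfield networks. Related results are the robust memories of Hillar and Tran (2018) and the bisections with square-root margins of Minzer, Sah and Sawhney (2023). Its pigeonhole step follows Beck (1981). Lemma 2 combines an embedding of Kashin's (1977) type with Spencer's (1985) theorem.

Section 2 treats identification and gives the two constructions. Section 3 treats inference and the threshold, and Section 4 concludes. The Appendix contains the proofs.

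## 2 Model and Identification

### 2.1 Model Setup and Assumptions

There are $n$ agents and $N=\binom n2$ dyads $e=ij$. For $\theta=(\beta,\gamma)$, an equilibrium is an undirected network $Y$ satisfying
$$
Y_e=\mathbf 1\{\varepsilon_e\le\delta_e(\theta)\}\ \text{ for all }e,\qquad \delta_e(\theta)=W_e'\beta+\gamma X_e,\qquad X_e=\mathrm{CF}_e(Y)-t_e. \tag{1}
$$
We condition throughout on the *design* $(W,t)$. GL's finite-sample theorems allow any design, because dyadic covariates there are arbitrary known symmetric functions of agent characteristics and may depend on $n$.

**Assumption 1 (Equilibrium).** The observed network satisfies (1) almost surely at the true parameter.

**Assumption 2 (Shocks).** Given the design, the $\varepsilon_e$ are i.i.d. with distribution function $F$.

These are the assumptions behind GL's coverage results. Write $\mathcal P(\theta,F)$ for the set of laws of $Y$ that they permit at $(\theta,F)$. Its elements correspond to the possibly randomized selection rules. When $\gamma\ge0$, iterating (1) from the empty network produces a least equilibrium for every realization of the shocks.

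For a cell $z$ consisting of $m_z$ dyads, define
$$
\hat p_L(z,c)=\frac1{m_z}\sum_{e\in z}Y_e\mathbf 1\{\delta_e(\theta)\le c\},\qquad
\hat p_U(z,c)=1-\frac1{m_z}\sum_{e\in z}(1-Y_e)\mathbf 1\{\delta_e(\theta)\ge c\},
$$
and let $\hat F(z,\cdot)$ be the empirical distribution function of its shocks. GL's sandwich states that (1) implies
$$
\hat p_L(z,c)\le \hat F(z,c)\le\hat p_U(z,c)\qquad\text{for all }c. \tag{2}
$$

### 2.2 Controlled Dyads and Sharpness

**Definition 1 (Control).** The costs $t$ *control* a set $\mathcal I$ of dyads, with range $D$ and margin $\mu>0$, if for every $y\in\{0,1\}^{\mathcal I}$ and $x\in\{0,\dots,D\}^{\mathcal I}$ there is a network $G=G(y,x)$ such that:

- (a) for $e\in\mathcal I$, $G_e=y_e$ and $X_e(G)=x_e$;
- (b) for $e\notin\mathcal I$, $X_e(G)\ge\mu$ if $G_e=1$, and $X_e(G)\le-\mu$ if $G_e=0$.

A *controlled design* combines such costs with the following covariates. Off $\mathcal I$ we set $W_e=0$. We split $\mathcal I$ into nonempty cells $z$ and set $W_e=w_z$ on cell $z$, where the $w_z$ are arbitrary.

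Let $P=(P_z)$ be any collection of distributions on $\{0,1\}\times\{0,\dots,D\}$. Let $\mathbb Q_P$ be the law of $G(y,x)$ when the pairs $(y_e,x_e)$ are independent, with law $P_z$ on cell $z$. This is a law for the whole network, and it does not involve $\theta$. The population version of (2) is
$$
p_L(z,c)\le F(c)\le p_U(z,c)\qquad\text{for all }z\text{ and }c, \tag{3}
$$
where
$$
p_L(z,c)=P_z(y=1,\ w_z'\beta+\gamma x\le c),\qquad p_U(z,c)=1-P_z(y=0,\ w_z'\beta+\gamma x\ge c).
$$
Finally, put
$$
\rho=N\Pr(|\varepsilon_e|\ge\gamma\mu).
$$
This is zero if $F$ is supported in $(-\gamma\mu,\gamma\mu)$. It is at most $n^2e^{-\gamma\mu}$ if $F$ is standard logistic.

**Theorem 1 (Sharpness).** *Consider a controlled design and any $P$.*

*(i) If $\gamma>0$ and (3) holds, then $\mathcal P(\theta,F)$ contains a law within total variation distance $\rho$ of $\mathbb Q_P$.*

*(ii) If an inequality in (3) fails by $v>0$ in cell $z$, then every law in $\mathcal P(\theta,F)$ is at distance at least $\max\{v,\,1-2e^{-m_zv^2/2}\}$ from $\mathbb Q_P$.*

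*In particular, if $\gamma>0$ and $\rho=0$, then $\mathbb Q_P\in\mathcal P(\theta,F)$ if and only if (3) holds.*

Take any confidence set that has coverage $1-\alpha$ under every selection rule. Under $\mathbb Q_P$, it must contain each parameter in part (i) with probability at least $1-\alpha-\rho$. With $R$ independent networks the bound is $1-\alpha-R\rho$. When $\rho=0$, no amount of replication helps.

**Example 1.** Take two cells with $w_z=1$, and let $x\in\{0,s\}$ for a positive integer $s$. Write $\gamma=g/s$, and let $F$ be standard logistic. Suppose $x=s$ has probability $1/5$ in one cell and $4/5$ in the other. In both cells, let $y=1$ have probability $1/4$ given $x=0$ and $3/4$ given $x=s$. These frequencies fit an exogenous logit with $g=2\log3\approx2.20$.

For $g>0$, condition (3) reads
$$
P_z(1,0)\le F(\beta)\le P_z(y=1)\le F(\beta+g)\le1-P_z(0,s)
$$
in each cell. Equivalently,
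$$
0.20\le F(\beta)\le0.35,\qquad 0.65\le F(\beta+g)\le0.80 .
$$
For $g\le0$ it would require $0.60\le F(\beta+g)\le0.35$, which is impossible. The inequalities thus reveal the sign and give $g\in[2\log(13/7),\,2\log4]\approx[1.24,2.77]$. In a controlled design with $\rho\to0$, no valid test has limiting power above its level against any of these values.

**Remark 1 (A Free Cost Coefficient).** Model (1) sets the coefficient on $t_e$ equal to $-\gamma$. In both constructions below, $t_e$ is constant on $\mathcal I$. If $w_z$ contains a constant, freeing that coefficient therefore only reparametrizes the intercept in (3). The bounds on $\gamma$ and on the slopes are unchanged, and Theorem 1(i) still attains them.

### 2.3 A Design with Four Types

Divide the agents into hosts $\mathcal A$, guests $\mathcal B$, helpers $\mathcal H$ and supporters $\mathcal S$. The selected network will give each host $D+1$ clubs of helpers, with consecutive sizes. A guest joins one club of each host, and the size of that club is the number of friends they share. The supporters keep the clubs together and attached to their hosts. The design records only the types.

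**Theorem 2 (Four Types).** *Let $D,\mu,\sigma$ be positive integers and $K=D+1$. Suppose*
$$
|\mathcal H|\ge K(2\mu+K+1)|\mathcal A|,\qquad |\mathcal S|\ge\sigma\ge\max\{16K(|\mathcal B|+\mu+1),\ 1024K^2\log n\}.
$$
*Then the following costs control all host–guest dyads with range $D$ and margin $\mu$.*

| Pair of types | Cost $t_e$ |
|---|---|
| $\mathcal{AB}$ | $2\mu+2$ |
| $\mathcal{BH}$, $\mathcal{SH}$, $\mathcal{SA}$ | $\mu+1$ |
| $\mathcal{HH}$, $\mathcal{HA}$ | $3\sigma/(8K)$ |
| $\mathcal{AA}$, $\mathcal{BB}$, $\mathcal{BS}$, $\mathcal{SS}$ | $2n$ |

For fixed $D$ and $\mu$, each type can make up a fixed share of the population. The types can then be sampled at random, as in GL's identification analysis. Their semiparametric *pathwise identified set* consists of the $\theta$ for which $\max_z\limsup_n\hat p_L(z,c)\le\min_z\liminf_n\hat p_U(z,c)$ for all $c$. Here $z$ ranges over all pairs of types.

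**Corollary 1 (Pathwise Identified Set).** *Fix $D$, finitely many pairs $(w_z,P_z)$, and a compact parameter set $\Theta$ on which $\gamma>0$. There is a design with finitely many i.i.d. types, and with costs depending only on the types and $n$, for which the following hold almost surely.*

*(i) For all large $n$ the design is controlled, and $|\mathcal I|/n^2$ is bounded away from zero.*

*(ii) For these $n$ and for $\theta\in\Theta$, $\mathbb Q_P$ belongs to $\mathcal P(\theta,F)$ for some $F$ if and only if $\max_zp_L(z,c)\le\min_zp_U(z,c)$ for all $c$.*

*(iii) If the network has law $\mathbb Q_P$ for all large $n$, the set in (ii) equals the intersection of $\Theta$ with GL's semiparametric pathwise identified set.*

### 2.4 A Design with Wide Margins

For fixed $D$, Theorem 2 controls of order $n^2/\mu$ dyads, because a club needs about $\mu$ members to hold a guest. The next construction reaches margins of order $\sqrt n$ while still controlling of order $n^2$ dyads. It spreads the support for each link across all the helpers. Write $J=1+\lfloor\log_2D\rfloor$, and let $\Gamma(v)$ denote the neighbors of $v$ in a graph $\Gamma$.

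**Lemma 1 (Storage).** *There is an absolute constant $C_1$ with the following property. For every $k\ge1$ there are a simple graph $\Gamma$ on a set $V$ of at most $C_1k$ vertices, numbers $(\tau_v)_{v\in V}$, and a set $V_0\subset V$ of size $k$, such that every subset of $V_0$ equals $S\cap V_0$ for some $S\subset V$ satisfying*
$$
|\Gamma(v)\cap S|-\tau_v\ \ge\sqrt k\quad(v\in S),\qquad |\Gamma(v)\cap S|-\tau_v\ \le-\sqrt k\quad(v\notin S). \tag{4}
$$

A guest whose friends are $S$ shares $|\Gamma(v)\cap S|$ friends with helper $v$. Each guest can therefore hold $k$ arbitrary bits, with margin $\sqrt k$, using $O(k)$ helpers. The next lemma turns bits into prescribed counts.

**Lemma 2 (Exact Counts).** *There is an absolute constant $C_2$ with the following property. Let $m$ be a power of $4$, and let $r$ and $D$ be positive integers with $D\le r\sqrt m$. There are an integer $t^*$ and an $m\times k$ matrix $\mathsf R$ with entries in $\{0,\dots,r\}$, where $m\le k\le C_2mJ$, such that every $x\in\{0,\dots,D\}^m$ satisfies $\mathsf R\omega=t^*\mathbf 1+x$ for some $\omega\in\{0,1\}^k$.*

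One obstacle remains. A guest's links to hosts change the number of friends she shares with helpers, and this could overturn (4). We cancel the effect exactly. Each host gets a twin with the same ties to the storage graph, and a guest links to the twin precisely when she does not link to the host. A second storage graph keeps the links to the twins stable.

**Theorem 3 (Wide Margins).** *There is an absolute constant $c_0>0$ such that, for all integers $1\le D\le\mu\le c_0n/J$, some costs on $n$ agents control at least*
$$
c_0\min\Big\{\frac{n^2}{J},\ \frac{n^3}{J^2\mu^2}\Big\}
$$
*dyads with range $D$ and margin $\mu$.*

For example, fix $D$ and $\gamma>0$, and take $\mu=\lceil\sqrt n\,\rceil$. A positive fraction of all dyads is then controlled, and logistic shocks give $\rho\le n^2e^{-\gamma\sqrt n}$.

## 3 Finite-Sample Inference in a Single Network

### 3.1 Most Powerful Tests

Sharpness leaves open whether other network features could improve power against parameters outside the identified set. In a controlled design they cannot, up to the error $\rho$.

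For finite nonnegative measures $\lambda_z^L,\lambda_z^U$ on $\mathbb R$, indexed by the cells of $\mathcal I$, define
$$
\widehat T=\sum_zm_z\Big[\int\hat p_L(z,c)\,d\lambda^L_z(c)+\int\big(1-\hat p_U(z,c)\big)\,d\lambda_z^U(c)\Big].
$$
The control statistic $\widehat R$ is the same expression with $\hat F$ in place of both envelopes. Its law is determined by $F$, the weights and the cell sizes. Under the null, (2) gives $\widehat T\le\widehat R$. For $\alpha\in(0,1)$, choose $k_\alpha$ and $\xi\in[0,1]$ so that $\Pr(\widehat R>k_\alpha)+\xi\Pr(\widehat R=k_\alpha)=\alpha$, and set
$$
\varphi^*=\mathbf 1\{\widehat T>k_\alpha\}+\xi\,\mathbf 1\{\widehat T=k_\alpha\}.
$$
This is GL's calibration with an exact quantile. The only other change is that we add the inequalities before taking any positive parts.

**Theorem 4 (Power Envelope).** *Consider a controlled design and a null $(\theta,F)$ with $\gamma>0$. Suppose that, in each cell, $x\mapsto F(w_z'\beta+\gamma x)$ is strictly increasing on $\{0,\dots,D\}$ with values in $(0,1)$. Let each $P_z$ have full support. Then there are weights for which:*

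*(i) $\varphi^*$ has level $\alpha$ on $\mathcal P(\theta,F)$;*

*(ii) no test based on the entire network with level $\alpha-\rho$ on $\mathcal P(\theta,F)$ has greater power than $\varphi^*$ against $\mathbb Q_P$.*

The weights depend on the alternative. They come from one finite concave program per cell. When $\rho=0$, the test is exactly most powerful at the given $n$.

### 3.2 Improved Confidence Sets

We now turn to the converse. In this subsection the design is arbitrary and $F$ is standard logistic. Let $\psi(d)=\log(1+e^d)$, and let
$$
\ell(\theta;y)=\sum_e\big[y_e\delta_e(\theta)-\psi(\delta_e(\theta))\big]
$$
be the logit log-likelihood, with the indices evaluated at the network $y$. The probability that $y$ is an equilibrium is $e^{\ell(\theta;y)}$. Hence every selection rule satisfies
$$
\Pr(Y=y)\le e^{\ell(\theta;y)}. \tag{5}
$$

**Lemma 3 (Expected Number of Equilibria).** *For every design and every $\theta$,*
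$$
\log\sum_ye^{\ell(\theta;y)}\le h_n(\gamma):=\frac{|\gamma|n^2}{2}+\frac{\gamma^2n^3(1+\log n)}{32}.
$$

Let $\Theta$ be compact, with $|\gamma|\le\bar\gamma$ on $\Theta$. Choose a finite $\Theta^*\subset\Theta$ such that each $\theta\in\Theta$ has a neighbor $\theta^*\in\Theta^*$ with $|\delta_e(\theta)-\delta_e(\theta^*)|\le1/N$ for all dyads and networks. Define
$$
\kappa=h_n(\bar\gamma)+\log(|\Theta^*|/\alpha)+1,\qquad
\widehat{\mathcal C}=\Big\{\theta\in\Theta:\ \ell(\theta;Y)\ge\max_{\vartheta\in\Theta}\ell(\vartheta;Y)-\kappa\Big\}.
$$

**Theorem 5 (Likelihood Confidence Set).** *Suppose Assumptions 1 and 2 hold at $\theta_0\in\Theta$ with standard logistic shocks. Then $\Pr(\theta_0\in\widehat{\mathcal C})\ge1-\alpha$. Moreover, with probability at least $1-\alpha$, every $\theta\in\widehat{\mathcal C}$ and every $B>0$ satisfy*
$$
\sum_e\big(\delta_e(\theta)-\delta_e(\theta_0)\big)^2\,\mathbf 1\{|\delta_e(\theta)|\le B,\ |\delta_e(\theta_0)|\le B\}\le48e^B\kappa .
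$$

### 3.3 The Threshold

Let $s=s_n\in\{1,\dots,n\}$ and write $\gamma=g/s$, with $(\beta,g)$ in a fixed compact set $\mathcal K$. It then takes about $s$ common friends to move the index by one unit. A fixed per-friend effect has $s=1$. The normalized count in GL's simulations has $s=n-2$.

**Theorem 6 (Threshold).** *Let the shocks be standard logistic.*

*(i) Suppose $g>0$ on $\mathcal K$, and fix a positive integer $D_0$. There is $c_1>0$ such that, for all large $n$ and all $s\le c_1n/\log^2n$, some costs control at least*
$$
c_1\min\Big\{\frac{n^2}{\log(2s)},\ \frac{n^3}{s^2\log^4n}\Big\}
$$
*dyads with range $D_0s$, and with $\rho\le1/n$ throughout $\mathcal K$.*

*(ii) Take any sequence of designs in which $\|W_e\|$ and $|t_e|$ are bounded by a fixed power of $n$, and let Assumptions 1 and 2 hold at a point of $\mathcal K$. Suppose that, with probability tending to one, there are $M_n$ dyads on which the vectors $(W_e,X_e/s)$ are bounded by a constant and have an average second-moment matrix with eigenvalues bounded away from zero. These dyads may depend on $Y$. Take $\alpha=1/n$. Then, with probability tending to one, $\widehat{\mathcal C}$ contains the truth and has diameter*
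$$
O\left(\sqrt{\frac{n^3\log n}{s^2M_n}}\right)
$$
*in the coordinates $(\beta,g)$.*

The frequencies in Example 1 satisfy the boundedness and rank conditions of part (ii). Suppose they are observed on order $n^2/\log n$ dyads. If $s\le\sqrt n/\log^{3/2}n$, there are designs in which the whole interval $[1.24,2.77]$ survives every valid procedure. If $s/(\sqrt n\log n)\to\infty$, the likelihood set shrinks to a point in every design covered by part (ii).

The next example shows that the improvement in part (ii) does occur.

**Example 2.** Let $W_e=1$, $t_e=0$, $s=n$ and $(\beta_0,g_0)=(-10,40)$. Split the agents into two unobserved halves. Let $\underline Y$ consist of the within-half dyads with $\varepsilon_e\le5$. Let $\overline Y$ consist of all within-half dyads and the cross dyads with $\varepsilon_e\le-5$.

Since $F(-5)<0.007$, Hoeffding's inequality gives the following with probability tending to one. Every network between $\underline Y$ and $\overline Y$ has $\mathrm{CF}_e\ge0.49n$ within halves and $\mathrm{CF}_e\le0.01n$ across them. Its indices are then at least $9.6$ and at most $-9.6$, respectively. Iterating (1) from $\underline Y$ therefore yields an equilibrium between the two networks.

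Under this selection, part (ii) applies with $M_n=N$ and gives diameter $O(\sqrt{\log n/n})$. GL's procedure has only one cell. Its parametric statistic is zero at $g=0$ when $F(\beta)$ equals the observed density, so it cannot determine the sign.

## 4 Conclusion

Under GL's assumptions, bounding by $c$ admits no improvement that works in every design, even for the common-friend count. We have constructed designs in which it gives the sharp identified set and the power envelope, exactly for bounded shocks and up to vanishing error for logistic shocks. With logistic shocks, such designs can have about $\min\{n^2,\gamma^2n^3\}$ informative dyads, and beyond that number a likelihood set is consistent under a rank condition.

We leave open the logarithmic gap in Theorem 6, and whether Theorem 3 holds with a fixed number of agent types.

## Appendix: Proofs

**Proof of Theorem 1.** (i) Fix a cell and write $d_x=w_z'\beta+\gamma x$. Order the outcomes as $(1,0),\dots,(1,D),(0,0),\dots,(0,D)$. Split $(0,1]$ into consecutive left-open intervals whose lengths are their $P_z$-probabilities. Draw a uniform $U$, let $(y,x)$ be the outcome whose interval contains $U$, and put $\varepsilon=\inf\{c:F(c)\ge U\}$. Then $(y,x)\sim P_z$ and $\varepsilon\sim F$.

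If $y=1$, then $U\le p_L(z,d_x)\le F(d_x)$, so $\varepsilon\le d_x$. If $y=0$, then $U>p_U(z,d_x)\ge F(d_x)$, so $\varepsilon>d_x$. In both cases $y=\mathbf 1\{\varepsilon\le d_x\}$.

Make these draws independently for $e\in\mathcal I$, and draw the other shocks independently from $F$. All the shocks are then i.i.d. By Definition 1(a), $G(y,x)$ satisfies (1) on $\mathcal I$. By (b), it also satisfies (1) off $\mathcal I$ unless some $|\varepsilon_e|\ge\gamma\mu$, which has probability at most $\rho$. Let $Y=G(y,x)$ when this is an equilibrium, and let $Y$ be the least equilibrium otherwise. The law of $Y$ lies in $\mathcal P(\theta,F)$ and is within $\rho$ of $\mathbb Q_P$.

(ii) Suppose $p_L(z,c)=F(c)+v$; the other case is symmetric. Under $\mathbb Q_P$, the statistic $\hat p_L(z,c)\in[0,1]$ is an average of $m_z$ independent indicators with mean $F(c)+v$. Under any law in $\mathcal P(\theta,F)$, (2) bounds it by an average of independent indicators with mean $F(c)$. Comparing expectations gives distance at least $v$. Applying Hoeffding's inequality under both laws to the event $\{\hat p_L(z,c)>F(c)+v/2\}$ gives the other bound. ∎

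**Proof of Theorem 2.** Give each host $a$ clubs $H_{a,0},\dots,H_{a,D}\subset\mathcal H$ with $|H_{a,j}|=2\mu+2+j$. The bound on $|\mathcal H|$ allows all clubs to be disjoint. Use exactly $\sigma$ supporters, and leave unused helpers and supporters isolated. Form the following links and no others.

1. Link all pairs within a club, and link each host to all members of her clubs.
2. Link guest $b$ to all members of $H_{a,x_{ab}}$ for every $a$. Link $b$ to $a$ if $y_{ab}=1$.
3. For each supporter and each host $a$, independently, do nothing with probability $1/2$. Otherwise link the supporter to $a$ and to all members of one uniformly chosen club of $a$.

Put $u=\sigma/(32K)$. A linked $\mathcal{HH}$ or $\mathcal{HA}$ dyad has a binomial number of common supporters, with mean $\sigma/(2K)=16u$. For an unlinked one, the number is binomial with mean at most $\sigma/(4K)=8u$. By Hoeffding's inequality, the probability that some count of the first kind is below $15u$, or some count of the second kind is above $9u$, is at most $Ne^{-\sigma/(512K^2)}<1$. Fix an outcome of step 3 for which neither happens. We now check each row of the table.

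*Type $\mathcal{AB}$.* The common friends of $a$ and $b$ are exactly the members of $H_{a,x_{ab}}$. Hence $X_{ab}=x_{ab}$.

*Types $\mathcal{BH}$, $\mathcal{SH}$, $\mathcal{SA}$.* A linked pair shares at least $2\mu+1$ members of a club. An unlinked pair shares at most one friend, a host. The cost $\mu+1$ gives margin $\mu$.

*Types $\mathcal{HH}$, $\mathcal{HA}$.* The cost is $12u$, and $|\mathcal B|+\mu+1\le2u$. A linked pair has $X_e\ge3u\ge\mu$. An unlinked pair shares at most $9u$ supporters, at most $|\mathcal B|$ guests, at most one host and no helper. It therefore has $X_e\le-3u+|\mathcal B|+1\le-\mu$.

*Other types.* These dyads are unlinked and have $X_e\le-n\le-\mu$. ∎

**Proof of Corollary 1.** Let $\bar d$ bound $|w_z'\beta+\gamma x|$ over all $z$, $x\le D$ and $\theta\in\Theta$. Choose an integer $\mu$ with $\gamma\mu>\bar d+1$ on $\Theta$. Give hosts probability $1/[4K(2\mu+K+1)]$, guests $1/(100K)$, helpers $1/3$, and supporters the remainder, which exceeds $1/3$. Divide the guests into equally likely subtypes, one for each $z$. With $\sigma=\lfloor n/4\rfloor$, the strong law and Theorem 2 give (i).

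Necessity in (ii) follows from Theorem 1(ii). For sufficiency, set $F(c)=\max_zp_L(z,c)$ for $c<\bar d+1$, and $F(c)=1$ otherwise. This is a distribution function supported in $[-\bar d,\bar d+1]$, so $\rho=0$. It satisfies (3), because $p_U(z,c)=1$ for $c>\bar d$. Theorem 1(i) applies.

For (iii), Hoeffding's inequality and the Borel–Cantelli lemma show that the empirical law of $(y_e,x_e)$ in each cell of $\mathcal I$ converges to $P_z$ almost surely. The envelopes in these cells then converge to $p_L$ and $p_U$ for all $(\theta,c)$ at once. This gives one inclusion. For the other, take $\theta$ in the set of (ii), with the $F$ just constructed. In every cell outside $\mathcal I$, Definition 1(b) gives
$$
\hat p_L\le\mathbf 1\{c\ge\gamma\mu\}\le F(c)\le\mathbf 1\{c>-\gamma\mu\}\le\hat p_U .
$$
Thus $F$ lies between the limiting envelopes of all cells. ∎

**Proof of Lemma 1.** Put $L=84^2-1$, and let $q$ be the least power of $2$ with $q\ge16(L+1)^2k$. Let $\mathsf H$ be the $q\times q$ Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $\mathsf H^2=qI$. Hence $\mathsf H/\sqrt q-I$ has rank $q/2$ and norm $2$.

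*Step 1: many approximate eigenvectors.* This matrix maps $\{0,\dots,L\}^q$ into a ball of radius $2L\sqrt q$ in a subspace of dimension $q/2$. That ball is covered by at most $(1+4L)^{q/2}\le168^q$ balls of radius $\sqrt q$.

Partition $\mathbb R^q$ into cubes of side $1/4$. The cubes meeting a ball of radius $\sqrt q$ lie in a ball of radius $5\sqrt q/4$, whose volume is at most $(2\pi e)^{q/2}(5/4)^q$. There are therefore at most $(5\sqrt{2\pi e})^q\le21^q$ of them.

Since $L+1=2\cdot168\cdot21$, some cube contains the images of at least $2^q$ vectors. Subtracting one of these from each gives $2^q$ distinct vectors $f\in\{-L,\dots,L\}^q$ with
$$
\|\mathsf Hf-\sqrt q\,f\|_\infty\le\sqrt q/4. \tag{6}
$$

*Step 2: the graph.* The vertices are the $4Lq$ triples $(u,\eta,l)$ with $1\le u\le q$, $\eta=\pm1$ and $l\in\{1-L,\dots,L\}$. Join $(u,\eta,l)$ and $(u',\eta',l')$ when $u\ne u'$ and $\eta\eta'=\mathsf H_{uu'}$. Define
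$$
\tau_{(u,\eta,l)}=(q-1)L+\sqrt q\,(l-\tfrac12),\qquad S_f=\{(u,\eta,l):\eta f_u\ge l\}.
$$
The set $S_f$ has $L+\eta f_u$ elements with first coordinates $(u,\eta)$, so it determines $f$. For $v=(u,\eta,l)$,
$$
|\Gamma(v)\cap S_f|=\sum_{u'\ne u}(L+\eta\mathsf H_{uu'}f_{u'})=(q-1)L+\eta(\mathsf Hf)_u-\eta\mathsf H_{uu}f_u .
$$
By (6), $|\Gamma(v)\cap S_f|-\tau_v$ differs from $\sqrt q\,(\eta f_u-l+\frac12)$ by at most $\sqrt q/4+L$. The latter expression is at least $\sqrt q/2$ for $v\in S_f$ and at most $-\sqrt q/2$ otherwise. Since $\sqrt q/4-L\ge\sqrt k$, each $S_f$ satisfies (4).

*Step 3: shattering.* The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that a family of more than $\sum_{i<k}\binom{|V|}i$ subsets of $V$ induces every subset of some $k$-element set. Here the sum is at most $(4eLq/k)^k$. This is less than $2^q$, because $4eLa<2^a$ for all $a\ge22$ and $q/k\ge22$. So $V_0$ exists, and $|V|\le128L(L+1)^2k$. ∎

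**Proof of Lemma 2.** We use the following rounding theorem, due to Spencer (1985) and Lovász, Spencer and Vesztergombi (1986); see also Alon and Spencer (2016, Sections 13.2–13.3). There is an absolute integer $K_0\ge1$ such that, for every $0$–$1$ matrix $\mathsf B$ with $d$ rows and any number of columns, and every vector $p$ with entries in $[0,1]$, some $0$–$1$ vector $\omega$ satisfies $\|\mathsf B(p-\omega)\|_\infty\le K_0\sqrt d$.

*Step 1: fractional solutions.* Let $\mathsf A$ have $256d$ independent columns $\mathsf A_i$, each uniform on $\{\pm1\}^d$. For a unit vector $u$, the variable $\mathsf A_i'u$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\mathsf A_i'u|\ge3^{-1/2}$.

Let $\eta_i$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives $\mathbb E\sup_{a}|\sum_i\eta_i|a_i||\le2\,\mathbb E\sup_a|\sum_i\eta_ia_i|$ when $a$ ranges over a bounded set. Together with symmetrization, this yields
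$$
\mathbb E\sup_{\|u\|_2=1}\Big|\|\mathsf A'u\|_1-\mathbb E\|\mathsf A'u\|_1\Big|\le4\,\mathbb E\Big\|\sum_i\eta_i\mathsf A_i\Big\|_2\le64d .
$$
As $256/\sqrt3-64\ge64$, some $\mathsf A$ satisfies $\|\mathsf A'u\|_1\ge64d\|u\|_2\ge64\sqrt d\,\|u\|_1$ for all $u$. Comparing support functions shows that $\mathsf A[-1,1]^{256d}$ contains $[-64\sqrt d,64\sqrt d]^d$.

*Step 2: rounding.* Let $\mathsf A^+$ and $\mathsf A^-$ be the $0$–$1$ matrices marking the positive and negative entries of $\mathsf A$. For $v\in[-1,1]^{256d}$,
$$
\mathsf A^+\frac{\mathbf 1+v}2+\mathsf A^-\frac{\mathbf 1-v}2=128d\,\mathbf 1+\frac12\mathsf Av .
$$
Let $\mathsf B_d$ consist of $K_0$ copies of $[\mathsf A^+\ \mathsf A^-]$ side by side. By Step 1, whenever $\|\zeta\|_\infty\le2K_0\sqrt d$, the vector $128K_0d\,\mathbf 1+\zeta$ equals $\mathsf B_dp$ for some $p$ with entries in $[0,1]$. Rounding gives a $0$–$1$ vector $\omega$ with
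$$
\|\zeta-(\mathsf B_d\omega-128K_0d\,\mathbf 1)\|_\infty\le K_0\sqrt d. \tag{7}
$$

*Step 3: successive scales.* For $j=J-1,\dots,0$, put $d=\min\{4^j,m\}$ and $a=2^j/\sqrt d$. Then $d$ divides $m$, and $a$ is an integer. Also $a\le r$, because $2^j\le D\le r\sqrt m$. Let $\mathsf R_j$ be block diagonal with $m/d$ blocks equal to $a\mathsf B_d$. It has $512K_0m$ columns.

By (7), subtracting a suitable vector $\mathsf R_j\omega-128K_0ad\,\mathbf 1$ reduces a residual of sup norm at most $K_02^{j+1}$ to one of sup norm at most $K_02^j$. Start from $x$, which has $\|x\|_\infty<2^J$. After the step $j=0$, the residual is an integer vector with entries in $[-K_0,K_0]$. It is represented exactly by $2K_0$ copies of the identity matrix, with offset $K_0\mathbf 1$.

Let $\mathsf R$ be all these matrices side by side, and let $t^*$ be the sum of the offsets. The number of columns is between $m$ and $514K_0mJ$. ∎

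**Proof of Theorem 3.** Let $m$ be a power of $4$, to be chosen, and put $r=\lceil2\mu/\sqrt m\,\rceil$. Take $\mathsf R$, $k$ and $t^*$ from Lemma 2. Take two disjoint copies $\Gamma^1,\Gamma^2$ of the graph in Lemma 1 for this $k$, with distinguished sets $V_0^1,V_0^2$.

*Agents.* There are $m$ hosts, which index the rows of $\mathsf R$. The vertices of $V_0^1$ index its columns. Assign to each host $a$ a distinct vertex $\bar a\in V_0^2$. Each vertex $v$ of either graph gives $r$ helpers $(v,1),\dots,(v,r)$. The helper $(\bar a,1)$ is the twin of $a$. All remaining agents are guests.

*Fixed links.* Link $(v,i)$ to $(v',i')$ whenever $v$ and $v'$ are adjacent in $\Gamma^1$ or $\Gamma^2$. For $v\in V_0^1$ and $i\le\mathsf R_{av}$, link $(v,i)$ to host $a$ and to her twin. These links have cost $-n$. All other dyads among hosts and helpers, and all guest–guest dyads, are unlinked and have cost $2n$. Since $\mu\le n$, all these dyads satisfy Definition 1(b).

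*Guests' links.* Given $(y,x)$ and a guest $b$, choose $\omega_b$ with $\mathsf R\omega_b=t^*\mathbf 1+(x_{ab})_a$. By Lemma 1 there are sets $S_b^1,S_b^2$ satisfying (4) such that $S_b^1\cap V_0^1$ has indicator $\omega_b$, and $\bar a\in S_b^2$ if and only if $y_{ab}=0$. Link $b$ to every $(v,i)$ with $v\in S_b^1\cup S_b^2$. Link $b$ to host $a$ if $y_{ab}=1$.

Guests are not linked to each other, so no guest is a common friend of a dyad that contains a guest. Three kinds of dyads remain.

1. *Guest and host.* Here $\mathrm{CF}_{ab}=(\mathsf R\omega_b)_a=t^*+x_{ab}$. The cost $t^*$ gives Definition 1(a).

2. *Guest and helper $(v,i)$ of the first graph.* Let $A_{v,i}=\{a:\mathsf R_{av}\ge i\}$ for $v\in V_0^1$, and let it be empty otherwise. The number of common friends is
$$
r|\Gamma^1(v)\cap S_b^1|+\sum_{a\in A_{v,i}}\big[y_{ab}+(1-y_{ab})\big]=r|\Gamma^1(v)\cap S_b^1|+|A_{v,i}|.
$$
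The cost $r\tau_v+|A_{v,i}|$ gives margin $r\sqrt k$, by (4).

3. *Guest and helper $(v,i)$ of the second graph.* The number of common friends is $r|\Gamma^2(v)\cap S_b^2|$, plus $t^*+x_{ab}$ if $(v,i)$ is the twin of $a$. Set the cost to $r\tau_v$, plus $t^*$ for a twin. The margin is at least $r\sqrt k-D$.

No cost depends on $(y,x)$, and $r\sqrt k-D\ge2\mu-D\ge\mu$. The host–guest dyads are therefore controlled.

*Counting.* Hosts and helpers number at most $C_3Jrm$, where $C_3=1+2C_1C_2$. Put $u=n/(2C_3J)$. For small enough $c_0$ we have $u\ge4\mu\ge4$. We may then let $m$ be the largest power of $4$ not exceeding $\min\{u/2,\,u^2/(16\mu^2)\}$. This gives $rm\le2\mu\sqrt m+m\le u$, so there are at least $n/2$ guests. The number of controlled dyads is at least
$$
\frac{mn}2\ge\frac n8\min\Big\{\frac u2,\frac{u^2}{16\mu^2}\Big\},
$$
which is the stated bound after reducing $c_0$. ∎

**Proof of Theorem 4.** Part (i) holds for all weights, because $\widehat T\le\widehat R$ and $\varphi^*$ is nondecreasing in $\widehat T$.

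For (ii), fix a cell and suppress $z$. The points $d_x=w'\beta+\gamma x$ split $\mathbb R$ into bins $B_0=(-\infty,d_0]$, $B_j=(d_{j-1},d_j]$ for $1\le j\le D$, and $B_{D+1}=(d_D,\infty)$. Each has positive probability. Call an outcome $o=(y,x)$ *compatible* with bin $j$ if $y=\mathbf 1\{\varepsilon\le d_x\}$ for $\varepsilon\in B_j$. Thus $(1,x)$ is compatible with $j\le x$, and $(0,x)$ with $j>x$.

Consider the joint laws of $(o,j)$ that are supported on compatible pairs and give each bin its $F$-probability. Choose one, $\pi$, whose outcome marginal $Q$ maximizes $\sum_oP(o)\log Q(o)$. A maximizer exists by compactness. Some feasible marginal has full support, so $Q$ does too. Put
$$
r(o)=P(o)/Q(o),\qquad \Lambda_j=\max\{r(o):o\text{ is compatible with }j\}.
$$
If $\pi(o,j)>0$, then $r(o)=\Lambda_j$. Otherwise, moving a little mass within bin $j$ would raise the objective. Every outcome has positive mass in some bin, so
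$$
r(o)=\min\{\Lambda_j:o\text{ is compatible with }j\}. \tag{8}
$$

The maximum of $r$ over compatible outcomes with $y=1$ is nonincreasing in $j$. The maximum over those with $y=0$ is nondecreasing. (An empty maximum is zero.) Hence $\Lambda_j$ is nonincreasing until it reaches its minimum $\Lambda_*$, and nondecreasing afterwards. For $0\le j\le D$, place at $d_j$ the masses
$$
\lambda^L_j=[\log\Lambda_j-\log\Lambda_{j+1}]_+,\qquad\lambda_j^U=[\log\Lambda_{j+1}-\log\Lambda_j]_+ .
$$
Telescoping and (8) give
$$
\log\frac{\Lambda_j}{\Lambda_*}=\sum_{i\ge j}\lambda_i^L+\sum_{i<j}\lambda_i^U,\qquad
\log\frac{r(y,x)}{\Lambda_*}=y\sum_{i\ge x}\lambda^L_i+(1-y)\sum_{i\le x}\lambda_i^U .
$$
The first expression is the contribution to $\widehat R$ of a shock in $B_j$. The second is the contribution to $\widehat T$ of a dyad with outcome $(y,x)$. They are equal $\pi$-almost surely.

Do this in every cell, and let $Q=(Q_z)$. The map $(y,x)\mapsto G(y,x)$ is injective, so $\widehat T$ equals $\log(d\mathbb Q_P/d\mathbb Q_Q)$ plus a constant. Under $\mathbb Q_Q$ it has the same law as $\widehat R$. Therefore $\varphi^*$ is a Neyman–Pearson test of size $\alpha$ for $\mathbb Q_Q$ against $\mathbb Q_P$.

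By compatibility, $Q$ satisfies (3). By Theorem 1(i), any test with level $\alpha-\rho$ on $\mathcal P(\theta,F)$ has level $\alpha$ under $\mathbb Q_Q$. The Neyman–Pearson lemma completes the proof. ∎

**Proof of Lemma 3.** Given an ordering $\pi$ of the agents and a dyad $e=ij$, let $k_e$ be the number of agents preceding both $i$ and $j$. Define
$$
\widehat{\mathrm{CF}}_e=\frac{n-2}{k_e}\sum_{h\text{ preceding }i\text{ and }j}y_{ih}y_{jh},
$$
with $\widehat{\mathrm{CF}}_e=(n-2)/2$ when $k_e=0$. Let $\ell_\pi(y)$ be $\ell(\theta;y)$ with $\widehat{\mathrm{CF}}_e$ in place of $\mathrm{CF}_e$. List the dyads by the position of their earlier endpoint. Each $\widehat{\mathrm{CF}}_e$ then involves only earlier dyads. So $e^{\ell_\pi}$ is a product of conditional probabilities, and $\sum_ye^{\ell_\pi(y)}=1$.

Fix $y$ and draw $\pi$ uniformly. We have
$$
\Pr(k_e=k)=\frac{2(n-1-k)}{n(n-1)}\le\frac2n .
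$$
Given $k_e=k\ge1$, the predecessors are a uniform $k$-subset of the other agents. Hence $\widehat{\mathrm{CF}}_e$ has mean $\mathrm{CF}_e$ and variance at most $n^2/(4k)$.

The function $d\mapsto y_ed-\psi(d)$ is $1$-Lipschitz and has second derivative at least $-1/4$. The expected loss from replacing $\mathrm{CF}_e$ is therefore at most $\gamma^2n^2/(32k)$ given $k_e=k\ge1$. It is at most $|\gamma|n/2$ given $k_e=0$. Summing over $k$ and $e$ gives $\mathbb E_\pi\ell_\pi(y)\ge\ell(\theta;y)-h_n(\gamma)$. By Jensen's inequality,
$$
e^{\ell(\theta;y)}\le e^{h_n(\gamma)}\,\mathbb E_\pi e^{\ell_\pi(y)} .
$$
Summing over $y$ proves the lemma. ∎

**Proof of Theorem 5.** Suppress $Y$ in $\ell$. Let $\vartheta$ be any fixed parameter whose last coordinate is at most $\bar\gamma$ in absolute value. By (5) and Lemma 3,
$$
\Pr\big(\ell(\vartheta)-\ell(\theta_0)>\kappa-1\big)\le e^{1-\kappa}\sum_ye^{\ell(\vartheta;y)}\le\alpha/|\Theta^*|. \tag{9}
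$$
Each $\theta$ and its neighbor satisfy $|\ell(\theta)-\ell(\theta^*)|\le1$. A union bound over $\vartheta\in\Theta^*$ proves coverage.

For the second claim, define
$$
\Delta(\theta)=\ell\Big(\frac{\theta+\theta_0}2\Big)-\frac{\ell(\theta)+\ell(\theta_0)}2
=\sum_e\Big[\frac{\psi(\delta_e(\theta))+\psi(\delta_e(\theta_0))}2-\psi\Big(\frac{\delta_e(\theta)+\delta_e(\theta_0)}2\Big)\Big].
$$
Each summand is nonnegative and $\frac12$-Lipschitz in $\delta_e(\theta)$. Suppose $\theta\in\widehat{\mathcal C}$ and $\Delta(\theta)>3\kappa/2$. Then $\ell(\theta^*)\ge\ell(\theta_0)-\kappa-1$ and $\Delta(\theta^*)>(3\kappa-1)/2$. Hence
$$
\ell\Big(\frac{\theta^*+\theta_0}2\Big)-\ell(\theta_0)=\Delta(\theta^*)+\frac{\ell(\theta^*)-\ell(\theta_0)}2>\kappa-1 .
$$
By (9), applied to the $|\Theta^*|$ midpoints, this has probability at most $\alpha$.

Finally, $\psi''\ge e^{-B}/4$ on $[-B,B]$. A dyad with both indices in that interval therefore contributes at least $e^{-B}(\delta_e(\theta)-\delta_e(\theta_0))^2/32$ to $\Delta(\theta)$. The bound $\Delta(\theta)\le3\kappa/2$ gives the claim. ∎

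**Proof of Theorem 6.** (i) Let $\underline g=\min_{\mathcal K}g$. Take $D=D_0s$ and $\mu=\lceil3s\log n/\underline g\rceil$. Then $\rho\le n^2e^{-3\log n}=1/n$ on $\mathcal K$. For large $n$ we have $D\le\mu$, $J=O(\log(2s))$ and $J\mu=O(s\log^2n)$. Theorem 3 applies when $c_1$ is small, and gives the stated number.

(ii) The indices are Lipschitz in $(\beta,g)$, with a constant polynomial in $n$. We may therefore choose $\Theta^*$ with $\log|\Theta^*|=O(\log n)$. Since $\bar\gamma=O(1/s)$ and $s\le n$, this gives $\kappa=O(n^3\log n/s^2)$.

On the $M_n$ dyads in the statement, all indices over $\mathcal K$ are bounded by a constant $B$. By the eigenvalue condition, the sum in Theorem 5 is at least a constant multiple of $M_n\|(\beta,g)-(\beta_0,g_0)\|^2$. Both conclusions of Theorem 5 hold with probability at least $1-2/n$, which proves the claim. ∎
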